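# Duality Between Lower Bounds and Accelerated Algorithms for Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds and accelerated algorithms for bilevel optimization have so far been designed separately and compared up to logarithmic factors. We show that, for a quadratic inner-level function and a convex outer-level function, they are the two sides of one small semidefinite program. A feasible point gives a single-loop algorithm, and infeasibility gives an instance that is hard for all randomized algorithms. This determines the optimal linear rate exactly. The theorem holds for every well-posed linear interconnection of smooth convex gradients and symmetric matrices, even if it is not monotone and reuses its matrices. For bilevel problems, we deduce the optimal numbers of outer gradients, Jacobian-vector products and Hessian-vector products, and attain all three at once. The lower bound of Ji and Liang turns out to be precisely the cost of the Jacobian. The cost of the Hessian has three regimes, in one of which the total complexity improves polynomially on existing methods. We also find the sharp leading constant, $3\sqrt3/16$, in the hardest regime.

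**Keywords:** Bilevel optimization, exact convergence rate, randomized lower bounds, semidefinite duality, oracle complexity.

## 1 Introduction

Meta-learning and hyperparameter tuning lead to the bilevel problem

$$\min_x\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y).\tag{1}$$

Ji and Liang (2021) began the study of its complexity limits when $\Phi$ is $\mu_x$-strongly convex and $g(x,\cdot)$ is $\mu_y$-strongly convex. For quadratic $g$, their algorithm AccBiO has complexity $\widetilde O(\mu_x^{-1/2}\mu_y^{-3/2})$, and they proved a lower bound of $\widetilde\Omega(\mu_x^{-1/2}\mu_y^{-1})$ for hypergradient-based methods. Chen, Ji and Zhang (2026) raised the lower bound to match AccBiO up to logarithms, for deterministic algorithms.

These bounds add together three different operations: gradients, Jacobian-vector products and Hessian-vector products. They do not say which operation makes the problem hard.

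1. *How many operations of each type are necessary, and can one algorithm be optimal for all three?*

For ordinary strongly convex minimization, the best linear rate is known exactly.

2. *What is the exact optimal rate of bilevel optimization, and does randomization improve it?*

Finally, each existing lower bound rests on a hand-built chain, and each upper bound on a hand-built nesting of loops.

3. *Is there one principle that produces both, with a guarantee that they match?*

We answer these questions for quadratic $g$ and convex $f$. The answers involve one more parameter, the modulus $\nu\ge0$ of strong convexity of $f$ in $y$.

**Table 1.** Oracle counts with unit smoothness constants and logarithms omitted. The last three rows are matching upper and lower bounds.

| Reference | Gradients of $f$ | Jacobian products | Hessian products |
|---|---|---|---|
| AccBiO | $\mu_x^{-1/2}\mu_y^{-1}$ | $\mu_x^{-1/2}\mu_y^{-1}$ | $\mu_x^{-1/2}\mu_y^{-3/2}$ |
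| Salim et al. (2022) with constraint $\nabla_yg=0$, for $0<\nu\le\mu_x$ | $\nu^{-1/2}$ | $\nu^{-1/2}\mu_y^{-1}$ | $\nu^{-1/2}\mu_y^{-1}$ |
| **This paper**, $\nu\le\mu_x\mu_y^2$ | $\mu_x^{-1/2}\mu_y^{-1}$ | $\mu_x^{-1/2}\mu_y^{-1}$ | $\mu_x^{-1/2}\mu_y^{-3/2}$ |
| **This paper**, $\mu_x\mu_y^2\le\nu\le\mu_x$ | $\nu^{-1/2}$ | $\mu_x^{-1/2}\mu_y^{-1}$ | $(\mu_x\nu)^{-1/4}\mu_y^{-1}$ |
| **This paper**, $\nu\ge\mu_x$ | $\mu_x^{-1/2}$ | $\mu_x^{-1/2}\mu_y^{-1}$ | $\nu^{-1/2}\mu_y^{-1}$ |

### 1.1 Summary of Contributions

- We prove a duality theorem for a general family of equations containing the bilevel optimality conditions. For any proposed rate, a semidefinite program supplies either an algorithm or a lower bound (Theorems 1, 3 and 4). Its size depends on neither the dimension nor the number of iterations. For bilevel problems its blocks are at most $10\times10$.
- For every well-posed equation in this family, we obtain the exact optimal rate. We also determine all achievable combinations of oracle counts, within a factor equal to the number of oracles (Corollary 1). Randomization does not improve the rate.
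- For bilevel problems we give the three optimal counts in closed form, in all problem parameters (Theorems 2 and 5). At $\nu=\mu_x\mu_y$, the total drops from $\mu_x^{-1/2}\mu_y^{-3/2}$ to the optimal $\mu_x^{-1/2}\mu_y^{-5/4}$. Theorem 6 gives the sharp constant for $\nu=0$.

### 1.2 Related Works

The closest bilevel results are the two discussed above. Chains with geometrically decaying solutions appear in Nesterov (2004), Zhang, Hong and Zhang (2022), and Ji and Liang (2021). Separate oracle counts originate in gradient sliding (Lan, 2016). Optimal counts are known for affine constraints (Salim et al., 2022) and bilinear saddle points (Kovalev and Borodich, 2024). Both settings treat the coupling matrix as a single oracle.

For one smooth strongly convex function, the triple momentum method (Van Scoy et al., 2018) attains the optimal deterministic rate, by the lower bound of Drori and Taylor (2022). One of our building blocks is a stationary, robust variant of their type of hard function. Performance estimation (Drori and Teboulle, 2014) uses semidefinite programs that grow with the horizon. Fixed-size programs come from robust control (Lessard et al., 2016). There, synthesis is convex for a single oracle (Scherer and Ebenbauer, 2021). The multi-oracle synthesis of Miller et al. (2026) uses local search or alternation.

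We borrow several further ideas. Our gradient update uses the weighted off-by-one inequality of Lessard et al. and the primal-dual view of acceleration of Lan and Zhou (2018). Our matrix condition is a two-point Nevanlinna–Pick condition. Ugrinovskii et al. (2023) used the related gain-margin theory for the heavy-ball method. To handle randomization we combine random rotations (Woodworth and Srebro, 2016) with a reduction in the spirit of the block Krylov lifting of Chewi et al. (2023).

## 2 Preliminaries on Bilevel Optimization

Vectors are rows. We use the Frobenius norm and inner product, and write $\operatorname{sym}A=(A+A^T)/2$.

### 2.1 Bilevel Problem Class

**Definition 1 (Class $\mathcal F$).** The inner-level function is

$$g(x,y)=\tfrac12yHy^T+xJy^T+\langle b_0,y\rangle,\qquad \mu_yI\preceq H\preceq\widetilde L_yI,\quad\|J\|_{\rm op}\le\widetilde L_{xy}.$$

The outer-level function is differentiable, and both $f-\frac12(\mu_x\|x\|^2+\nu\|y\|^2)$ and $\frac12(L_x\|x\|^2+L_y\|y\|^2)-f$ are convex. All parameters are positive, except that $\nu=0$ is allowed.

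Then $\Phi$ is $\mu_x$-strongly convex. Hence $\mathcal F$ lies in the quadratic subclass of Ji and Liang, and our lower bounds apply there too. Define

$$\kappa_y=\frac{\widetilde L_y}{\mu_y},\qquad \chi=\frac{\widetilde L_{xy}}{\mu_y}\sqrt{\frac{L_y}{\mu_x}},\qquad\psi=\min\Big\{\chi,\sqrt{\frac{L_y}{\nu}}\Big\},$$

$$N_f=\sqrt{L_x/\mu_x}+\psi,\qquad N_J=\chi,\qquad N_H=\sqrt{\kappa_y\psi\min\{\chi,\kappa_y\psi\}}.\tag{2}$$

To exclude degenerate cases, we assume $L_x\ge2\mu_x$, $L_y\ge2\nu$, $\kappa_y\ge2$ and $\chi\ge1$.

**Definition 2 (Oracle system).** An oracle system is a list of known matrices $A_i',B_j,C_j$. An instance asks for the solution $\xi^*\in\mathbb R^{r\times d}$ of

$$F(\xi):=A_0'\xi+\sum_{i\ge1}A_i'\xi X_i+\sum_jB_j\nabla\varphi_j(C_j\xi)=b.\tag{3}$$

Here $d$ and $b$ are arbitrary. Each $X_i$ is a symmetric $d\times d$ matrix with $\|X_i\|_{\rm op}\le1$. Each $\varphi_j:\mathbb R^{r_j\times d}\to\mathbb R$ is convex and 1-smooth, with $\nabla\varphi_j(0)=0$. The system is *well-posed* if every such $F$ is bijective and the inverses share a Lipschitz constant.

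**Example 1 (Bilevel problems).** We may assume that $J$ is square and symmetric. To arrange this, use the variables $(x,x')$ and $(y',y)$, the matrices $\left[\begin{smallmatrix}0&J\\J^T&0\end{smallmatrix}\right]$ and $\operatorname{diag}(\mu_yI,H)$, and add $\frac12(\mu_x\|x'\|^2+\nu\|y'\|^2)$ to $f$. The new variables vanish at the solution. With $\xi=(x;y;v)$, the optimality conditions are

$$\nabla_xf+vJ=0,\qquad\nabla_yf+vH=0,\qquad xJ+yH=-b_0.$$

Put $\ell_x=\sqrt{L_x-\mu_x}$ and $\ell_y=\sqrt{L_y-\nu}$, and write

$$f=\tfrac12(\mu_x\|x\|^2+\nu\|y\|^2)+\langle\nabla f(0),(x,y)\rangle+\varphi(\ell_xx,\ell_yy),$$

$$J=\widetilde L_{xy}X_J,\qquad H=\mu_yI+\tfrac12(\widetilde L_y-\mu_y)(I+X_H).$$

This gives a system (3), all of whose instances come from $\mathcal F$. It is well-posed: $\Phi$ is strongly convex, $\nabla\Phi$ is Lipschitz in $b$, and $y,v$ are recovered using $H^{-1}$.

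### 2.2 Algorithm Class and Complexity Measures

An algorithm knows the system and $b$. For bilevel problems, forming $b$ costs one gradient of $f$. Its oracles, indexed by $o$, are $u\mapsto uX_i$ and $u\mapsto(\varphi_j(u),\nabla\varphi_j(u))$. It may be randomized and may query arbitrary points.

A *call* evaluates one oracle on a batch of points, and a *round* makes one call to every oracle in parallel. Batch sizes and the budgets $n_o$ of calls are arbitrary but independent of $d$. On $\mathcal F$, our algorithm needs only one gradient, or five products with the padded matrix, per call. A gradient of $g$ costs one call each to $J$ and $H$.

An algorithm has *accuracy* $\epsilon$ if, on every instance, its output satisfies $\|\hat\xi-\xi^*\|\le\epsilon\|\xi^*\|$ with probability at least $1/2$. On $\mathcal F$ we require only $\|\hat x-x^*\|\le\epsilon\|\xi^*\|$.

### 2.3 Witnesses and Certificates

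Stack $\xi$ and variables $p_j$, which stand for the gradients, into a matrix $w$ with $r'=r+\sum_jr_j$ rows. Define $A_i,P_j,Q_j$ by

$$A_0w=A_0'\xi+\sum_jB_jp_j,\qquad A_iw=A_i'\xi,\qquad P_jw=p_j,\qquad Q_jw=C_j\xi-p_j.$$

Give each oracle a number $\tau_o>0$, and put $\sigma_o=1-e^{-2\tau_o}$. We call $(\tau_o)$ a *schedule* if $\tau_o=k_o\tau$ with positive integers $k_o$. It is *uniform* if all $k_o=1$.

Let $\mathcal E(\tau_o)$ be the set of real matrices

$$Y=VTST^{-1}V^T,\qquad T=I+(e^{\tau_o}-1)\Pi,$$

where $VV^T=I$, $S$ is a symmetric contraction and $\Pi$ is an orthogonal projector. Let $\mathcal K(\tau_o)$ be the set of pairs $(p,q)$ with

$$\|q-\lambda p\|\le e^{\tau_o}\|q+\lambda p\|\quad\text{for all }\lambda\in[\sigma_o,1/\sigma_o].\tag{4}$$

The inequality in (4) is equivalent to

$$\lambda\|p\|^2+\lambda^{-1}\|q\|^2+2\coth(\tau_o)\langle p,q\rangle\ge0.\tag{5}$$

These sets describe how an oracle can act on a vector that decays geometrically along a chain.

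**Definition 3 (Witness).** A witness is a nonzero $w\in\mathbb R^{r'\times D}$, for some $D$, together with $D\times D$ matrices $Y_i\in\mathcal E(\tau_i)$, such that

$$A_0w+\sum_iA_iwY_i=0,\qquad(P_jw,Q_jw)\in\mathcal K(\tau_j)\ \text{ for all }j.$$

Its part $\xi$ is nonzero, because (4) with $\lambda=1$ shows that $C_j\xi=0$ forces $p_j=0$.

**Definition 4 (Certificate).** A certificate consists of $M\in\mathbb R^{r'\times r}$, $W_i,Z_i\in\mathbb R^{r'\times r'}$ and scalars $a_j,c_j,\beta_j$. With $W_i^\pm=W_i\pm MA_i$ and $\theta_i=\sqrt{e^{2\tau_i}-1}$, they must satisfy

$$\operatorname{sym}\begin{bmatrix}W_i^\pm&\theta_i(W_i^\pm-Z_i)\\0&Z_i\end{bmatrix}\succ0,\tag{6}$$

$$\beta_j>0,\qquad\min\{a_j,c_j\}>\sigma_j\beta_j,\qquad a_jc_j>\beta_j^2,\tag{7}$$

$$\operatorname{sym}\Big(MA_0-\sum_iW_i-\sum_j\big(a_jQ_j^TQ_j+c_jP_j^TP_j+2\beta_j\coth(\tau_j)P_j^TQ_j\big)\Big)\succ0.\tag{8}$$

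This is a semidefinite feasibility problem, and it does not involve the instance.

## 3 Lower Bounds for Bilevel Optimization

**Theorem 1.** *Suppose a well-posed system has a witness for a schedule $(\tau_o)$. For every algorithm with budgets $(n_o)$, there is an instance on which, with probability at least $0.9$, every row $a$ of the output satisfies*

$$\|\hat\xi_a-\xi_a^*\|\ge\frac{\|\xi_a\|}{2\|\xi\|}\exp\Big(-\max_o\tau_o-\sum_on_o\tau_o\Big)\|\xi^*\|.$$

*Here $\xi$ comes from the witness. For a uniform schedule, $\sum_on_o$ may be replaced by the number of rounds.*

### Proof Sketch of Theorem 1

**Step 1 (construct the instance).** We turn each $Y_i$ into a banded symmetric matrix. We turn each pair $(P_jw,Q_jw)$ into a smooth convex chain.

**Step 2 (characterize the solution).** The witness equation makes $(\xi,e^{-\tau}\xi,e^{-2\tau}\xi,\dots)$ an approximate solution, with $b$ supported on the first layers.

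**Step 3 (characterize the queries).** We hide the chain among many copies and rotate at random. A call to oracle $o$ then uncovers at most $k_o$ layers.

Appendix A gives the full proof. Explicit witnesses with $D\le2$ yield the bilevel bounds.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all $\epsilon$ below a threshold depending on the parameters. Every algorithm with accuracy $\epsilon$ on $\mathcal F$ has*

$$n_f\ge cN_f\ln\frac1\epsilon,\qquad n_J\ge cN_J\ln\frac1\epsilon,\qquad n_H\ge cN_H\ln\frac1\epsilon.$$

*Each bound holds however large the other two budgets are.*

## 4 Accelerated Method and Upper Bounds for Bilevel Optimization

### 4.1 Certificate-Based Algorithm: CertBiO

Given a certificate for a schedule, define

$$G_i^\pm=(W_i^\pm+Z_i^T)^{-1}(W_i^\pm-Z_i),\qquad\lambda_j=\max\{\beta_j/a_j,\sigma_j\},\qquad R_j^\pm=Q_j\pm\lambda_jP_j,$$

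$$\gamma_j=\frac{\beta_j}{\lambda_j(e^{2\tau_j}-1)},\qquad\alpha_j=\min\{1,\lambda_j\},\qquad\alpha_j'=\min\{1,1/\lambda_j\}.$$

The algorithm stores one message $z_o$ per oracle and refreshes it every $k_o$ steps. The matrices $G_i^\pm$ play the role of momentum coefficients.

**Algorithm 1 (CertBiO).** Initialize all $z_o,\eta_i^\pm,p_j,q_j$ to zero. For $t=0,1,\dots$:

1. Solve the following system, whose matrix is $r'\times r'$, and let $\xi_t$ be the first $r$ rows of $w_t$:
$$\Big(MA_0+\sum_i(Z_i-W_i)+2\sum_j\gamma_j(R_j^-)^TR_j^-\Big)w_t=Mb-\sum_iz_i+2\sum_j\gamma_j(R_j^-)^Tz_j.\tag{9}$$
2. For each oracle with $k_o\mid t+1$, let $\bar w$ be the average of the last $k_o$ iterates $w_s$, with weights proportional to $e^{2\tau s}$.
   - For a matrix oracle $i$, set
$$\eta_i^\pm\leftarrow\bar w+G_i^\pm\eta_i^\pm,\qquad z_i\leftarrow(Z_i+Z_i^T)\sum_\pm G_i^\pm\eta_i^\pm\,\frac{I\pm X_i}2.$$
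   - For a gradient oracle $j$, set
$$u=(1-\alpha_j)p_j+(1-\alpha_j')q_j+\alpha_j'R_j^+\bar w,\qquad p'=\nabla\varphi_j(u),\qquad q'=u-p',$$
$$\hat p=p_j+\frac{p'-p_j}{\alpha_j},\qquad\hat q=q_j+\frac{q'-q_j}{\alpha_j'},\qquad(z_j,p_j,q_j)\leftarrow(\hat q-\lambda_j\hat p,\ p',\ q').$$

**Theorem 3.** *For a well-posed system with a certificate, CertBiO is well defined and satisfies $\|\xi_t-\xi^*\|\le Ce^{-\tau t}\|\xi^*\|$. The constant $C$ is independent of the instance and of $d$. Computing $\xi_t$ takes at most $t/k_o$ calls to oracle $o$.*

### 4.2 Duality

**Theorem 4.** *For every oracle system and all positive $(\tau_o)$, there is a certificate or a witness.*

Let $\tau^*$ be the infimum of those $\tau$ whose uniform schedule has a witness.

**Corollary 1.** *Consider a well-posed system with $s$ oracles.*

1. *The least number of rounds for accuracy $\epsilon$, divided by $\ln(1/\epsilon)$, tends to $1/\tau^*$ as $\epsilon\to0$. This holds for both deterministic and randomized algorithms. The program (6)–(8) is feasible for $\tau<\tau^*$ and infeasible for $\tau>\tau^*$.*
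2. *Suppose accuracy $\epsilon$ is achievable with $n_o\le(c_o+o(1))\ln(1/\epsilon)$ for all $o$. Then, for any rationals $c_o'>sc_o$, CertBiO achieves it with $n_o\le c_o'\ln(1/\epsilon)+O(1)$.*

### 4.3 Strongly-Convex-Strongly-Convex Bilevel Optimization

By Theorem 4, an upper bound follows from ruling out witnesses. This requires no further analysis of iterates.

**Theorem 5.** *Let $\Lambda\ge2$ bound $L_x,L_y,\widetilde L_y,\widetilde L_{xy},\mu_x,\mu_y$ and their inverses. For $\epsilon\le1$, CertBiO with a suitable certificate has accuracy $\epsilon$ on $\mathcal F$ using*

$$n_f=O\Big(N_f\ln\frac\Lambda\epsilon\Big),\qquad n_J=O\Big(N_J\ln\frac\Lambda\epsilon\Big),\qquad n_H=O\Big(N_H\ln\frac\Lambda\epsilon\Big).$$

*The implied constants are absolute.*

**Theorem 6.** *The optimal number of rounds on $\mathcal F$ is $(1/\tau^*+o(1))\ln(1/\epsilon)$ as $\epsilon\to0$. If $\nu=0$ and $\kappa_y,\chi\to\infty$ with $L_x/\mu_x=o(\kappa_y\chi^2)$, then*

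$$\frac1{\tau^*}=\Big(\frac{3\sqrt3}{16}+o(1)\Big)\sqrt{\frac{L_y\widetilde L_y\widetilde L_{xy}^2}{\mu_x\mu_y^3}}.$$

### 4.4 Optimality of Bilevel Optimization and Discussion

**The two bounds of Ji and Liang.** Their lower bound has leading factor $\chi=N_J$, so it is the optimal number of Jacobian products. With unit smoothness constants, it is also the optimal total when $\nu\ge\mu_x$. Their upper bound is the optimal number of Hessian products when $\nu\le\mu_x\mu_y^2$. Between these regimes, neither is the optimal total.

**Comparison to minimax optimization.** Bilinear minimax problems need $\widetilde L_{xy}/\sqrt{\mu_x\mu_y}$ products with the coupling matrix, up to the logarithm (Zhang et al., 2022; Kovalev and Borodich, 2024). The bilevel count is $\sqrt{L_y/\mu_y}$ times this quantity. The separation persists under randomization, and even when Hessian products are free.

## 5 Conclusion and Discussion

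One semidefinite program yields both the optimal algorithms and the hardest instances for the bilevel class $\mathcal F$.

**Other loss geometries.** Our upper bounds require quadratic $g$, jointly convex $f$ and known parameters. Exact rates remain open when only $\Phi$ is convex or when $g$ is not quadratic. The lower bounds require high dimension.

**Applications of results.** Corollary 1 applies whenever optimality conditions form a well-posed system (3). Examples include a leader with several quadratic followers, and a chain of followers each responding to the previous one.

# Appendix

Auxiliary notation is local to each section unless stated otherwise. We use Moreau's theorem: $\varphi$ is convex and 1-smooth exactly when $\varphi(u)=\min_v\{h(v)+\frac12\|u-v\|^2\}$ for a closed proper convex $h$. In that case,

$$p=\nabla\varphi(p+q)\iff p\in\partial h(q)\iff q\in\partial h^*(p).$$

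## A Proof of Theorem 1

**Step 1: Setting up the layers.** Put $\rho=e^{-\tau}$ and $k_{\max}=\max_ok_o$. Let $K$ be a large multiple of all $k_o$. Identify $\mathbb R^d$ with $(\mathbb R^D)^K\otimes\mathbb R^m$, and call the $K$ blocks layers $0,\dots,K-1$. Fix a unit vector $\mathbf e\in\mathbb R^m$. For a matrix $u$ with $D$ columns, write

$$\bar u=(u,\rho u,\dots,\rho^{K-1}u)\otimes\mathbf e.$$

Let $\mathcal V_k\subseteq(\mathbb R^D)^K$ be the span of the first $k$ layers. For a subspace $\mathcal G\subseteq\mathbb R^m$, put

$$\mathcal W_k=\mathcal V_k\otimes\mathbf e+(\mathbb R^D)^K\otimes\mathcal G.$$

We say that a matrix lies in a subspace if its rows do. A *head* is a matrix in $\mathcal V_{k_{\max}}\otimes\mathbf e$. If $\|P_{\mathcal G}\mathbf e\|\le\zeta$, $u\in\mathcal W_k$, and $a$ vanishes on the first $k$ layers, then

$$|\langle a\otimes\mathbf e,u\rangle|\le\zeta\|a\|\|u\|.\tag{10}$$

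We construct each oracle with the following two properties. Constants in $O(\cdot)$ are independent of $K$ and $m$.

- **(a)** For a matrix oracle, $\bar\xi X=\overline{\xi Y}+\text{head}+O(\rho^K)$. For a gradient oracle with witness pair $(p,q)$, $\nabla\varphi(\bar p+\bar q)=\bar p+\text{head}+O(\rho^K)$.
- **(b)** There is $\zeta>0$, independent of $m$, such that if $\|P_{\mathcal G}\mathbf e\|\le\zeta$, the oracle maps $\mathcal W_k$ into $\mathcal W_{k+k_o}$ for all $k$.

It suffices to treat $k_o=1$. In general, apply that construction to each residue class of layers modulo $k_o$, with ratio $\rho^{k_o}$, and take the direct sum.

We may also ignore the condition $\nabla\varphi(0)=0$. Property (b) with $\mathcal G=\{0\}$ puts $\nabla\varphi(0)$ in $\mathcal V_{k_o}\otimes\mathbf e$, so subtracting the corresponding linear function preserves (a) and (b).

**Step 2: Constructing the matrices.** Write $Y=Y_0+e^\tau Y_1+e^{-\tau}Y_1^T$, where

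$$Y_0=V\big(\Pi S\Pi+(I-\Pi)S(I-\Pi)\big)V^T,\qquad Y_1=V\Pi S(I-\Pi)V^T.$$

Define $(uX)_k=u_kY_0+u_{k-1}Y_1+u_{k+1}Y_1^T$, acting as the identity on $\mathbb R^m$. This symmetric matrix is a finite section of a block Toeplitz operator. The symbol at $|\omega|=1$ is $VT_\omega ST_\omega^*V^T$, where $T_\omega=I+(\omega-1)\Pi$ is unitary. Hence $\|X\|_{\rm op}\le1$. Property (b) is immediate. Property (a) holds because $\bar\xi X$ and $\overline{\xi Y}$ agree outside the first and last layers.

**Step 3: Constructing the functions.** Let $\sigma=1-\rho^2$.

*Case 1: $\sigma\|q\|<\|p\|<\|q\|/\sigma$.* View $p,q$ as vectors, and let $c$ be the cosine of their angle. Taking $\lambda=\|q\|/\|p\|$ in (5) gives $c\ge-\tanh\tau$. Let $\Pi$ project onto $p/\|p\|+q/\|q\|$, and let $T=I+(e^\tau-1)\Pi$. Then

$$\langle pT,qT\rangle=\|p\|\|q\|\Big(c+(e^{2\tau}-1)\frac{1+c}2\Big)\ge0.$$

Thus $\|(p-q)T\|\le\|(p+q)T\|$. A scaled reflection $S$ of norm at most one therefore maps $(p+q)T$ to $(p-q)T$. Apply Step 2 to $Y=TST^{-1}$, with layers $\mathbb R^{r_j\times D}$, and set $\varphi(u)=\frac14\langle u,u+uX\rangle$. Since $(p+q)Y=p-q$, both properties follow.

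*Case 2: $\|p\|\le\sigma\|q\|$.* Put

$$p^\circ=\tfrac12(p-\sigma q),\qquad\gamma=\langle p^\circ-p,p^\circ\rangle=\tfrac14(\sigma^2\|q\|^2-\|p\|^2)\ge0.$$

By (5) with $\lambda=1/\sigma$,

$$\langle p-\sigma p^\circ,q\rangle-\gamma=\tfrac14\big(\|p\|^2+\sigma^2\|q\|^2+2(1+\rho^2)\langle p,q\rangle\big)\ge0.\tag{11}$$

With $\eta=\rho^{2K}$, define for $0\le k<K$

$$p^{(k)}=(p,\rho p,\dots,\rho^{k-1}p,\rho^kp^\circ,0,\dots,0)\otimes\mathbf e,\qquad l_k(v)=\langle p^{(k)},v\rangle-(\gamma+\eta)\sum_{i<k}\rho^{2i}.$$

Choose $R>\max_k\|p^{(k)}\|$, independent of $m$, with $2R(\|\bar q\|-R)\le l_{K-1}(\bar q)$. Let $\varphi$ be the Moreau envelope of

$$h(v)=\max\{l_0(v),\dots,l_{K-1}(v),\ 2R(\|v\|-R)\}.$$

To prove (a), note that (11) gives $l_{k+1}(\bar q)-l_k(\bar q)\ge-\eta\rho^{2k}$. Hence $p'=p^{(K-1)}$ is an $(\eta/\sigma)$-subgradient of $h$ at $\bar q$. The vector $p''=\nabla\varphi(p'+\bar q)$ is a subgradient at $\bar q+p'-p''$. Adding the two subgradient inequalities gives $\|p'-p''\|^2\le\eta/\sigma$. Since $p'=\bar p+O(\rho^K)$ and $\nabla\varphi$ is 1-Lipschitz, (a) follows.

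To prove (b), let $u\in\mathcal W_k$. Let $h_k$ be $h$ without the pieces $l_i$ for $i>k$, and let $v=\operatorname{prox}_{h_k}(u)$. The norm piece is inactive at zero, so

$$u-v=\sum_{i\le k}t_ip^{(i)}+\beta v,\qquad t_i,\beta\ge0,\quad\sum_it_i\le1.$$

Consequently $u-v\in\mathcal W_{k+1}$ and $\|u\|/(1+\beta)\le\|v\|+R$.

For $i>k$, the difference $p^{(i)}-p^{(k)}$ vanishes on the first $k$ layers. It is orthogonal to $p^{(0)},\dots,p^{(k-1)}$, and its inner product with $p^{(k)}$ is $-\gamma\rho^{2k}$. By (10),

$$\langle p^{(i)}-p^{(k)},v\rangle\le\gamma\rho^{2k}+2R\zeta(\|v\|+R).$$

Take $\zeta\le\eta\rho^{2K}/(6R^2)$. If $\|v\|\le2R$, the last display gives $l_i(v)\le l_k(v)$. Otherwise, $l_i(v)\le R\|v\|\le2R(\|v\|-R)$. Thus $h(v)=h_k(v)$. Since $h\ge h_k$, we get $u-v\in\partial h(v)$, which means $\nabla\varphi(u)=u-v\in\mathcal W_{k+1}$.

*Case 3: $\|q\|\le\sigma\|p\|$.* Condition (5) is symmetric under exchanging $p,q$ and inverting $\lambda$. Apply Case 2 to $(q,p)$, and subtract the resulting function from $\frac12\|\cdot\|^2$.

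**Step 4: Characterizing the solution.** Property (a) and the witness equation give $F(\bar\xi)=b+O(\rho^K)$ for a head $b$. Use this $b$ in (3). Well-posedness gives $\xi^*=\bar\xi+O(\rho^K)$.

**Step 5: Characterizing the queries.** Rotate the instance by a Haar orthogonal matrix $O$. Thus $X_i$, $\varphi_j$ and $b$ become $O^TX_iO$, $\varphi_j(\,\cdot\,O^T)$ and $bO$. Fix the random seed of the algorithm.

We reveal $O$ gradually on a subspace $\mathcal U$, starting with the row span of $b$. Conditional on what has been revealed, $O$ is uniform among the orthogonal extensions. Suppose a row of a query has a nonzero component orthogonal to $\mathcal UO$. The direction of the preimage of that component is uniform in $\mathcal U^\perp$. Generate it by projecting a fresh Gaussian vector onto $\mathcal U^\perp$, and add it to $\mathcal U$.

After all rows in a call or round have been treated, the unrotated answers and function values are determined. Add the rows of those answers to $\mathcal U$ and reveal their images. Treat the output as a final query.

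This process uses at most $n$ independent Gaussians, with $n$ independent of $m$. Each consists of $KD$ slices in $\mathbb R^m$. Let $\mathcal G$ be the span of all slices of all $n$ Gaussians. Then $\mathbb E\|P_{\mathcal G}\mathbf e\|^2\le nKD/m$. For large $m$, we therefore have $\|P_{\mathcal G}\mathbf e\|\le\min\{\zeta,1/2\}$ with probability at least $0.9$.

Every Gaussian lies in $\mathcal W_0$. On the above event, induction using (b) puts the unrotated output in $\mathcal W_k$, where $k=k_{\max}+\sum_on_ok_o$. For a uniform schedule, an entire round increases $k$ by only one.

**Step 6: Bounding the error.** The space $\mathcal V_k^\perp\otimes\mathcal G^\perp$ is orthogonal to $\mathcal W_k$. As $K\to\infty$, the projection of $\bar\xi_a$ onto it has norm at least $(\sqrt3/2-o(1))\rho^k\|\bar\xi_a\|$. Also $\|\bar\xi_a\|/\|\bar\xi\|=\|\xi_a\|/\|\xi\|$. Choose $K$ large and then $m$ large. Step 4 gives the stated bound, and averaging over the seed and $O$ yields a fixed rotation for which it holds with probability at least $0.9$. ∎

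## B Proof of Theorem 2

**Step 1: Normalizing the witness equations.** Replace $(x,y,v)$ by $(\sqrt{\mu_x}\,x,\sqrt{L_y}\,y,\mu_yv/\sqrt{L_y})$. This preserves the existence of witnesses and reduces the parameters to $\mu_x=L_y=\mu_y=1$, $\widetilde L_{xy}=\chi$ and $\widetilde L_y=\kappa:=\kappa_y$. Now $L_x\ge2$ and $\nu\le\min\{1/2,\psi^{-2}\}$. Appendices E and F use the same normalization.

Put

$$\hat J=\chi Y_J,\qquad\hat H=I+\tfrac12(\kappa-1)(I+Y_H),\qquad u=(\ell_xx,\ell_yy),$$

$$f_x=x+\ell_xp_x,\qquad f_y=\nu y+\ell_yp_y,\qquad p=(p_x,p_y),\qquad q=u-p.$$

The witness conditions are $(p,q)\in\mathcal K(\tau_f)$ and

$$f_x+v\hat J=0,\qquad f_y+v\hat H=0,\qquad x\hat J+y\hat H=0.\tag{12}$$

Symmetric contractions lie in every $\mathcal E(\tau)$. Pairs with $\langle p,q\rangle\ge0$ lie in every $\mathcal K(\tau)$.

With $U=2\Pi-I$, $c=\cosh(\tau/2)$ and $s=\sinh(\tau/2)$, we have

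$$TST^{-1}=c^2S-s^2USU+cs(US-SU).\tag{13}$$

In $\mathbb R^4$, take $S=\operatorname{diag}(-1,-1,1,1)$. Let $U$ exchange $e_1$ with $e_4$ and $e_2$ with $-e_3$. Let $V$ have rows $\cos\phi_1e_1+\sin\phi_1e_3$ and $\cos\phi_2e_2+\sin\phi_2e_4$. Since $US=-SU$, equation (13) shows that

$$\begin{bmatrix}-\cosh\tau\cos2\phi_1&\sinh\tau\sin(\phi_1+\phi_2)\\-\sinh\tau\sin(\phi_1+\phi_2)&-\cosh\tau\cos2\phi_2\end{bmatrix}\in\mathcal E(\tau).\tag{14}$$

**Step 2: A witness for $f$.** Take $D=1$, $\hat H=1$, $\hat J=j\in\{0,\chi\}$, $x=1$ and $y=-j$. Choose $j$ to minimize $t=(1+\nu j^2)/(L_x+j^2)$, so that $t\le\min\{1/L_x,2/\psi^2\}$.

Set $q=u/(1-t)$ and $p=-tq$. Then $f_xx+f_yy=0$, so (12) holds with $v=-f_y$. Define $\tau_f$ by $e^{-\tau_f}=1-\sqrt t$. For $\lambda\le1/\sigma_f$ we have $\lambda t\le(1-e^{-\tau_f})/(1+e^{-\tau_f})$, which implies (4). Since $t\le1/2$, we get $\tau_f\le2\sqrt t=O(1/N_f)$.

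**Step 3: A witness for $J$.** Let $\sinh\tau_J=1/\chi$, so that $\tau_J\le1/N_J$. Taking $\phi_1=\phi_2=\pi/4$ in (14) gives $\hat J^2=-I$. Choose $x\ne0$, $\hat H=I$, $v=-y=x\hat J$ and $p=(0,\ell_yy)$. Then $\langle p,q\rangle=0$ and (12) holds.

**Step 4: A witness for $H$.** Put $\delta=\sqrt{\kappa-1}\sinh(\tau_H/2)$. Equation (14) gives $\hat H=\left[\begin{smallmatrix}h_1&k\\-k&h_2\end{smallmatrix}\right]$, where

$$h_i=1-\delta^2+(\kappa-1)\cosh\tau_H\sin^2\phi_i,\qquad k=\tfrac12(\kappa-1)\sinh\tau_H\sin(\phi_1+\phi_2).$$

Take $x=(0,1)$, $\hat J=\operatorname{diag}(0,j)$, $p_x=0$ and $p_y=\ell_y(y_1,0)$. Then $\langle p,q\rangle=0$ and $f_y=y\operatorname{diag}(1,\nu)$.

Let $\Delta=h_1h_2+k^2$. If $\Delta\ne0$, eliminating $y$ and $v$ reduces (12) to $j^2(k^2-\nu h_1^2)=\Delta^2$. A solution with $0<j\le\chi$ therefore exists whenever

$$\Delta\ne0,\qquad k^2\ge\nu h_1^2+\Delta^2/\chi^2.\tag{15}$$

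If $\delta\ge1$, choose $\phi_1$ so that $h_1=0$, and then choose $\phi_2$ so that $0<k\le\chi$. This satisfies (15).

Now set

$$\eta=\min\{\chi/\psi,\kappa-1\}\ge1,\qquad\tau_H=\frac{13}{\psi\sqrt{(\kappa-1)\eta}}\le\frac{26}{N_H}.$$

The case $\delta\ge1$ is already covered. If $\delta<1$, then $\sinh(\tau_H/2)<1$. Take $\phi_1=0$ and $\sin\phi_2=\sqrt{\eta/(\kappa-1)}$. Then $0<h_1\le1$, $0<h_2\le4\eta$ and $k^2\le2\eta$, so $0<\Delta\le6\eta$. Hence $\nu h_1^2+\Delta^2/\chi^2\le37/\psi^2$. Since $k\ge13/(2\psi)$, condition (15) holds.

**Step 5: Characterizing the complexity.** Each witness has $x\ne0$ and remains valid for all positive values of the other two $\tau$'s. For the witness of oracle $o$, set those two values to $\tau_o/k'$, with $k'$ an integer larger than the sum of their budgets. Theorem 1 gives $\epsilon\ge c'e^{-(n_o+2)\tau_o}$, where $c'>0$ depends only on the parameters. Since $\tau_o=O(1/N_o)$, the theorem follows. ∎

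## C Proof of Theorem 3

**Step 1: Checking the coefficients.** By (7), we have $\lambda_j\in[\sigma_j,1/\sigma_j]$, $\beta_j/\lambda_j\le a_j$ and $\beta_j\lambda_j\le c_j$. Thus (8) gives, for some $\vartheta>0$ and all $w$,

$$\Big\langle w,\Big(MA_0-\sum_iW_i\Big)w\Big\rangle\ge\vartheta\|w\|^2+\sum_j\gamma_j\big(e^{2\tau_j}\|R_j^+w\|^2-\|R_j^-w\|^2\big).\tag{16}$$

By (6), $Z_i$ and $W_i^\pm$ have positive definite symmetric parts. Hence so do $W_i^\pm+Z_i^T$ and the matrix in (9). The algorithm is therefore well defined.

Fix $i$ and a sign, and write $W=W_i^\pm$, $G=G_i^\pm$, $E=Z_i+Z_i^T$ and $\Delta=W-Z_i$. The Schur complement in (6) gives $\theta_i^2\Delta E^{-1}\Delta^T\preceq W+W^T$. Therefore

$$(\Delta+E)E^{-1}(\Delta+E)^T=\Delta E^{-1}\Delta^T+W+W^T\succeq e^{2\tau_i}\Delta E^{-1}\Delta^T.$$

Since $G=(\Delta+E)^{-1}\Delta$, this says $\|E^{1/2}GE^{-1/2}\|_{\rm op}\le e^{-\tau_i}$. Equivalently,

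$$G^TEG\preceq e^{-2\tau_i}E.\tag{17}$$

**Step 2: Identifying the fixed point.** Let $w^*$ stack $\xi^*$ and the gradients $\nabla\varphi_j(C_j\xi^*)$. The following values form a fixed point of the algorithm:

$$\eta_i^\pm=(I-G_i^\pm)^{-1}w^*,\qquad z_i=(W_i-Z_i)w^*+MA_iw^*X_i,$$

$$p_j=P_jw^*,\qquad q_j=Q_jw^*,\qquad z_j=R_j^-w^*.$$

This follows from (3) and the identities $EG(I-G)^{-1}=\Delta$ and $\alpha_j=\lambda_j\alpha_j'$. From now on, every variable denotes its deviation from this fixed point.

Using the messages held at step $t$, define

$$s_i(t)=\langle w_t,Z_iw_t+z_i\rangle,\qquad s_j(t)=\gamma_j\big(e^{2\tau_j}\|R_j^+w_t\|^2-\|z_j\|^2\big).$$

Take the inner product of (9) with $w_t$. Using (16) and $2\langle a,a-z\rangle\ge\|a\|^2-\|z\|^2$, we obtain

$$\vartheta\|w_t\|^2+\sum_os_o(t)\le0.\tag{18}$$

Divide time into blocks $k=0,1,\dots$ of length $k_o$. Within a block, $z_o$ is constant and $s_o$ is a convex function of $w_t$. Let $\bar s_k$ be its value at $\bar w$. A subscript $k$ on a state denotes its value after block $k$, and $-1$ denotes its initial value. We will find $\mathcal L_k\ge0$ such that

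$$\bar s_k\ge\mathcal L_k-e^{-2\tau_o}\mathcal L_{k-1}.\tag{19}$$

**Step 3: Matrix oracles.** Drop the index $i$. Put $X^\pm=(I\pm X)/2\succeq0$ and $\zeta^\pm=G^\pm\eta_{k-1}^\pm$. Since $\bar w=\eta_k^\pm-\zeta^\pm$,

$$\bar s_k=\sum_\pm\big\langle\eta_k^\pm-\zeta^\pm,(Z\eta_k^\pm+Z^T\zeta^\pm)X^\pm\big\rangle=\sum_\pm\Big(\langle\eta_k^\pm,Z\eta_k^\pm X^\pm\rangle-\langle\zeta^\pm,Z\zeta^\pm X^\pm\rangle\Big).$$

The cross terms cancel because $X^\pm$ is symmetric. By (17), inequality (19) holds with $\mathcal L_k=\sum_\pm\langle\eta_k^\pm,Z\eta_k^\pm X^\pm\rangle$.

**Step 4: Gradient oracles.** Drop the index $j$, except on $\tau_j$. The update gives $\hat q+\lambda\hat p=R^+\bar w$, so

$$\|R^+\bar w\|^2=\|z_k\|^2+4\lambda\langle\hat p,\hat q\rangle.$$

Translate the function $h$ from Moreau's theorem and subtract its tangent at the fixed point. Then $h,h^*\ge0$, both vanish at zero, and $p_k\in\partial h(q_k)$ for all $k\ge-1$. The case $k=-1$ uses $\nabla\varphi(0)=0$.

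Suppose $\lambda\ge1$, and put $D_k=h(q_k)$. Then $\hat p=p_k$ and $\alpha'=1/\lambda\ge1-e^{-2\tau_j}$. Convexity gives

$$\alpha'\langle\hat p,\hat q\rangle=\alpha'\langle p_k,q_k\rangle+(1-\alpha')\langle p_k,q_k-q_{k-1}\rangle\ge D_k-e^{-2\tau_j}D_{k-1}.$$

If $\lambda<1$, the same argument applies with $p,q$ exchanged, $\alpha=\lambda$ in place of $\alpha'$, and $D_k=h^*(p_k)$. In both cases (19) holds with

$$\mathcal L_k=\gamma e^{2\tau_j}\big(\|z_k\|^2+4\max\{1,\lambda^2\}D_k\big).$$

**Step 5: Telescoping.** Multiply (18) by $e^{2\tau t}$ and sum over a number of steps divisible by every $k_o$. Successive blocks of oracle $o$ have total weights in the ratio $e^{2\tau_o}$. Jensen's inequality and (19) therefore give

$$\vartheta\sum_te^{2\tau t}\|w_t\|^2\le\sum_ok_o\mathcal L_{o,-1}.\tag{20}$$

The initial deviations are the negatives of the fixed-point values in Step 2. Moreover, $D_{-1}\le\langle P_jw^*,Q_jw^*\rangle$ and $\|P_jw^*\|\le\|C_j\xi^*\|$. Hence $\mathcal L_{o,-1}\le C_o\|\xi^*\|^2$, with $C_o$ independent of the instance. This proves the theorem.

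For later use, $\vartheta$ and the $C_o$ can be taken to be continuous semialgebraic functions of the system, the certificate and the numbers $e^{\tau_o}$. ∎

## D Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** Suppose there is no certificate. The variables satisfying (7) form a nonempty convex cone. Its image under the linear map given by the left sides of (6) and (8) misses the open cone of positive definite tuples.

By separation, there are positive semidefinite multipliers $\Omega_i^\pm$ for (6) and $\Gamma$ for (8), not all zero, whose total pairing with this image is nonpositive. The variables $M,W_i,Z_i$ are free, so their coefficients in the pairing vanish.

Fix $i$ and factor

$$\Omega_i^\pm=\begin{bmatrix}U^\pm\\N^\pm\end{bmatrix}\begin{bmatrix}U^\pm\\N^\pm\end{bmatrix}^T,\qquad U=[U^+,U^-],\quad N=[N^+,N^-],\quad S=\operatorname{diag}(I,-I).$$

The contribution of (6) to the pairing is

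$$\langle U(U+\theta_iN)^T,W_i\rangle+\langle US(U+\theta_iN)^T,MA_i\rangle+\langle(N-\theta_iU)N^T,Z_i\rangle.$$

The coefficient of $Z_i$ gives $N=\theta_iU\Pi$, where $\Pi$ projects onto the row space of $N$. Thus $U+\theta_iN=UT^2$, with $T=I+(e^{\tau_i}-1)\Pi$.

The coefficient of $W_i$ gives $\Gamma=UT^2U^T$. If $\Gamma$ were zero, all multipliers would vanish. We may therefore write $\Gamma=ww^T$, with $w\ne0$ of full column rank. Then $UT=wV$ for some $V$ with $VV^T=I$. Set $Y_i=VTST^{-1}V^T\in\mathcal E(\tau_i)$. It satisfies

$$(U+\theta_iN)SU^T=UT^2SU^T=wY_iw^T.$$

The coefficient of $M$ now gives $(A_0w+\sum_iA_iwY_i)w^T=0$. Since $w$ has full column rank, this is the witness equation.

Finally, each triple $(a_j,c_j,\beta_j)$ can be scaled separately. Hence

$$a_j\|Q_jw\|^2+c_j\|P_jw\|^2+2\beta_j\coth(\tau_j)\langle P_jw,Q_jw\rangle\ge0$$

on the closure of the set (7). Taking $(a_j,c_j,\beta_j)=(1/\lambda,\lambda,1)$ gives (5). ∎

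**Proof of Corollary 1.** Every $\tau<\tau^*$ has a certificate by Theorem 4. By Theorem 3, $\tau^{-1}\ln(1/\epsilon)+O(1)$ rounds then suffice. If $\tau$ has a witness, Theorem 1 shows that $\tau^{-1}\ln(1/\epsilon)-O(1)$ rounds are necessary. This proves the limit, and a certificate at any $\tau>\tau^*$ would contradict it.

For the second claim, take $\tau_o=1/c_o'$. Then $\sum_oc_o\tau_o<1$, so Theorem 1 excludes a witness. Theorems 4 and 3 give the result. ∎

## E Proof of Theorem 5

**Step 1: Bounding the asymmetry.** Consider a witness (12). By the definition of $\mathcal E$ and (13),

$$\|\hat J\|_{\rm op}\le\chi e^{\tau_J},\qquad\|\hat J-\hat J^T\|_{\rm op}\le2\chi\sinh\tau_J,\qquad\|\hat H\|_{\rm op}\le\kappa e^{\tau_H}.$$

For $\hat H$, apply (13) with $E=(I+S)/2$ in place of $S$. Define the seminorm $[a]$ by $[a]^2=(\kappa-1)c^2\,aVEV^Ta^T$, and recall that $\delta=\sqrt{\kappa-1}\sinh(\tau_H/2)$. Since $0\preceq E^2\preceq E\preceq I$,

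$$\langle a\hat H,a\rangle\ge[a]^2+(1-\delta^2)\|a\|^2,\tag{21}$$

$$|y(\hat H-\hat H^T)v^T|\le2\delta\big(\|y\|[v]+[y]\|v\|\big).\tag{22}$$

**Step 2: An identity for witnesses.** Suppose $\delta\le1/2$ and all $\tau_o\le1$. Then (21) gives $\|\hat H^{-1}\|_{\rm op}\le2$. Put $m^2=\nu\|y\|^2+\|p\|^2$. By Cauchy–Schwarz and (12),

$$\|f_y\|\le m,\qquad\|v\|\le2m,\qquad\|y\|=O(\chi\|x\|).$$

Since the witness is nonzero, we can scale it so that $\|x\|^2+m^2=1$. Then $\|y\|=O(\psi)$. Condition (4) with $\lambda=1$ gives $\|q\|\le e^{\tau_f}\|u\|=O(N_f)$.

Equation (12) yields

$$1+\langle p,q\rangle=\langle f_x,x\rangle+\langle f_y,y\rangle=x(\hat J-\hat J^T)v^T+y(\hat H-\hat H^T)v^T.$$

For $\omega\in[\sigma_f^2,1]$, take $\lambda=\omega/\sigma_f$ in (5). Since $\tanh\tau_f\le\sigma_f\le2\tau_f$, this gives $-\langle p,q\rangle\le\omega/2+O(\tau_f^2N_f^2/\omega)$. Therefore

$$1-\frac\omega2\le O\Big(\frac{\tau_f^2N_f^2}\omega+\tau_JN_J\Big)+2\delta\big(\|y\|[v]+[y]\|v\|\big).\tag{23}$$

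**Step 3: Excluding witnesses.** By (12) and the norm bounds above,

$$\langle v\hat H,v\rangle\le2,\qquad\langle y\hat H,y\rangle=O(\min\{\chi\psi,\kappa\psi^2\}).$$

By (21), the last term of (23) is thus $O(\tau_HN_H)$.

Let $c_0>0$ be a small absolute constant, and suppose $\tau_o\le c_0/N_o$ for all three oracles. The assumptions of Step 2 hold because $N_o\ge1$ and $N_H\ge\sqrt\kappa$. With $\omega=1$, inequality (23) becomes $1/2\le O(c_0)$, which is false. There is no witness, so Theorem 4 supplies a certificate.

Choose $\tau=c_0/(2\max_oN_o)$ and $k_o=\lfloor\max_{o'}N_{o'}/N_o\rfloor$. Theorem 3 gives $n_o=O(N_o\ln(C/\epsilon))$, where we may assume $C\ge2$.

**Step 4: Bounding $C$.** For fixed $\Lambda$, consider all admissible original parameters, together with all values

$$e^{\tau_o}\in\Big[1+\frac{c_0}{4N_o},\ 1+\frac{c_0}{N_o}\Big].$$

This set is compact and semialgebraic, and it contains our schedule. Each of its points has a certificate, which remains valid nearby because (6)–(8) are strict.

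It follows that the supremum over this set of $\inf\sum_oC_o/\vartheta$ is finite, where the infimum is over certificates. By the Tarski–Seidenberg theorem, this supremum is a semialgebraic function of $\Lambda$. It is also nondecreasing. Semialgebraic functions of one variable grow at most polynomially, so it is at most $\Lambda^{O(1)}$. Since $k_o\le\Lambda^{O(1)}$, inequality (20) gives $C\le\Lambda^{O(1)}$ for a suitable certificate. ∎

## F Proof of Theorem 6

**Step 1: Passing from $\xi$ to $x$.** Suppose a witness has $x=0$. If $\hat H$ were invertible, (12) and (4) would give $y=0$, then $p=0$, then $v=0$. So $\hat H$ is singular, and (21) forces $\delta\ge1$. Step 4 of Appendix B then supplies a witness with $x\ne0$ for the same schedule. The proof of Corollary 1 therefore applies to the error in $x$ alone.

For the remaining steps, take the uniform schedule $\tau=a/(\sqrt\kappa\,\chi)$, with $a$ bounded. In the stated limit, $\delta=(1+o(1))a/(2\chi)\to0$.

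**Step 2: A witness for $a>16/(3\sqrt3)$.** In Step 4 of Appendix B, take $\phi_1=\phi_2=\arcsin(1/\sqrt{3\kappa})$. Then

$$h_1,h_2\to\frac43,\qquad\chi k\to\frac a{\sqrt3},\qquad\Delta\to\frac{16}9.$$

Since $\nu=0$ and $a/\sqrt3>16/9$, condition (15) eventually holds.

**Step 3: No witness below this threshold.** Suppose $\|z\hat H\|\le1$. By (21), we can write $(1-\delta^2)\|z\|=\cos^2\phi$ with $\phi\in[0,\pi/2]$, and then

$$[z]\le(1-\delta^2)^{-1/2}\cos\phi\sin\phi.$$

For two such angles $\phi,\phi'$,

$$\cos\phi\cos\phi'\sin(\phi+\phi')\le\cos^2\frac{\phi+\phi'}2\,\sin(\phi+\phi')\le\frac{3\sqrt3}8.$$

By homogeneity, it follows that

$$\|y\|[v]+[y]\|v\|\le\frac{3\sqrt3}{8}(1-\delta^2)^{-3/2}\|y\hat H\|\|v\hat H\|.$$

With the scaling of Appendix E, equation (12) gives $\|y\hat H\|\|v\hat H\|\le e^\tau\chi\|x\|m\le e^\tau\chi/2$. Also $\tau N_f\to0$ and $\tau N_J\to0$. Letting $\omega\to0$ slowly in (23), we conclude that every witness satisfies

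$$1-o(1)\le\frac{3\sqrt3}{16}\,a,$$

uniformly over bounded $a$. Together with Step 2, this gives $\tau^*\sqrt\kappa\,\chi\to16/(3\sqrt3)$. ∎

## References

- L. Chen, K. Ji and J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, 2026 version.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.
- Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity*, 2022.
- Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 2014.
- K. Ji and Y. Liang. Lower bounds and accelerated algorithms for bilevel optimization. arXiv:2102.03926, 2021.
- D. Kovalev and E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601, 2024.
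- G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 2016.
- G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Math. Program.*, 2018.
- L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
- J. Miller, C. Scherer, F. Jakob and A. Iannelli. Structure, analysis, and synthesis of first-order algorithms. arXiv:2603.24795, 2026.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- A. Salim, L. Condat, D. Kovalev and P. Richtárik. An optimal algorithm for strongly convex minimization under affine constraints. AISTATS, 2022.
- C. Scherer and C. Ebenbauer. Convex synthesis of accelerated gradient algorithms. *SIAM J. Control Optim.*, 2021.
- V. Ugrinovskii, I. Petersen and I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. *Automatica*, 2023.
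- B. Van Scoy, R. Freeman and K. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Syst. Lett.*, 2018.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- J. Zhang, M. Hong and S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.*, 2022.
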